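# Abstraction of Balanced Directed Consensus Networks with Guaranteed Performance for All Input Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected consensus network with $n$ nodes can be reduced to $O(n/\epsilon^2)$ links while its homogeneous systemic performance measures are preserved. Siami and Motee, who proved this, left open the case of directed coupling graphs with arbitrary input matrices. We solve the $\mathcal H_2$ version of this problem for weight-balanced networks. Every connected balanced network, with arbitrary positive weights, has a reweighted subnetwork with $O(n\log n/\epsilon^2)$ links whose relative $\mathcal H_2$ error is at most $\epsilon$ for all input matrices simultaneously. The same subnetwork preserves both Gramians of the identity-input system, its Hankel singular values and its $\mathcal H_\infty$ norm within $1\pm O(\epsilon)$. The number of links is optimal in the worst case for $n^{-1/5}\le\epsilon\le1/10$. Even a constant-factor approximation of the observability Gramian by a balanced subnetwork can require $\Omega(n\log n)$ links. Without balance, the $\mathcal H_2$ guarantee can require $\Omega(n^{3/2})$ links. Our upper bound is an existence theorem; we do not give a fast algorithm.

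## I. Introduction

A sparse substitute for a dense dynamical network is most useful if it can be chosen before one knows where disturbances will enter. Siami and Motee [1] call such a substitute an *abstraction*. Using spectral sparsification [2], [3], they show that every undirected consensus network has an abstraction with $O(n/\epsilon^2)$ links that preserves all normalized homogeneous systemic performance measures. They close by asking about directed coupling graphs with arbitrary input matrices.

The undirected result rests on a special fact: both Gramians equal half the pseudo-inverse of the Laplacian. In a directed network the Gramians solve Lyapunov equations, and a perturbation that is small relative to the Laplacian can be carried for a long time along a directed path.

Directed sparsification is by now well developed. Eulerian sparsifiers were introduced in [4], improved in [5], and brought to the optimal size $O(n/\epsilon^2)$ in [6]. Singular-value sparsifiers [7], [8] also control powers of a random walk. Neither notion gives comparable control of the Gramians: an $\epsilon$-approximation in either sense can multiply a squared $\mathcal H_2$ norm by $\Omega(\epsilon^2\sqrt n)$ (Section VII). Fitz-Gibbon *et al.* [9] minimize the trajectory error numerically for undirected graphs, averaged over initial states. Gramian-based clustering [10] reduces the number of nodes of a directed network for given inputs and outputs. To our knowledge, no nearly linear link bound was known for the question raised in [1].

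This paper makes three contributions. First, every connected balanced network with Laplacian $L$ has a reweighted subnetwork $L_s$ with $O(n\log n/\epsilon^2)$ links such that
$$\int_0^\infty|e^{-L_st}x_0-e^{-Lt}x_0|^2\,dt\le\epsilon^2\int_0^\infty|e^{-Lt}x_0|^2\,dt\qquad\text{for all }x_0\perp\mathbf 1,$$
and likewise for the transposes. The bound does not depend on the weights or on the convergence rate. Second, we prove a matching lower bound for $n^{-1/5}\le\epsilon\le1/10$. In particular, the linear-size theorem of [1] fails for directed networks, although linear-size Eulerian sparsifiers exist. Third, we show that balance cannot be dropped.

As in Reis and Rothvoss [11], we delete links by repeated partial coloring. The main new ingredient is that, in any balanced network, the adjoint flows on the links leaving a typical node are close to a space of dimension $O(\log n)$, for all forcing signals at once. We prove this by the contact-set method of Aleksandrov, Bakelman and Pucci (see [12]), applied to a Gaussian vector. For a different connection between entropy and spaces of harmonic functions, see [13].

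## II. Notation and Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural. The Euclidean norm is $|\cdot|$. The norm of a signal in $L_2$, or of an element of another Hilbert space, is $\|\cdot\|$. We write $\chi_v$ for a coordinate vector and $M=I-\frac1n\mathbf 1\mathbf 1^T$.

A graph has $n\ge2$ nodes and a set $\mathcal E$ of $m$ directed links with weights $w_e>0$. The link $e=(u,v)$ has *source* $u$ and *receiver* $v$, and $b_e=\chi_v-\chi_u$. The Laplacian is given by
$$(Lx)_v=\sum_{e=(u,v)}w_e(x_v-x_u),$$
and $d_v=L_{vv}$ is the weighted degree. A *subnetwork* assigns new nonnegative weights to the links in $\mathcal E$.

The graph is *balanced* if incoming and outgoing weights agree at every node. In that case
$$(L^Tp)_u=\sum_{e=(u,v)}w_e(p_u-p_v),\qquad L+L^T=\sum_ew_eb_eb_e^T,\tag{1}$$
and $L^T$ is the Laplacian of the reversed graph. A balanced graph that is connected when directions are ignored is strongly connected.

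We use the finite-dimensional minimax theorem, and the symmetrization and Sudakov–Fernique inequalities [14]. We also use this special case of [15, Thm. 6].

**Partial coloring theorem.** *Let $\mathcal K\subset\mathbb R^m$ be symmetric and convex, with standard Gaussian measure at least $e^{-m}$. Let $H$ be a subspace of dimension at least $3m/10$. Then $(C\mathcal K)\cap H\cap[-1,1]^m$ contains a point with at least $m/5$ coordinates in $\{-1,1\}$.*

## III. Problem Statement

### A. Network Model

We consider the network
$$\dot x=-Lx+B\xi,\qquad y=Mx,$$
with a strongly connected coupling graph and an arbitrary input matrix $B$. Its observability Gramian
$$Q=Q(L)=\int_0^\infty e^{-L^Tt}Me^{-Lt}\,dt$$
is finite, and its squared $\mathcal H_2$ norm is $\operatorname{Tr}(B^TQB)$. For a balanced network, $P=P(L):=Q(L^T)$ is the steady-state covariance of $y$ under unit white noise with $B=I$.

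**Lemma 1.** *For a connected balanced network,*
$$L^TQ+QL=M,\qquad\sum_ew_e\,b_e^TQb_e=n-1.\tag{2}$$
*If $x(t)=e^{-Lt}x_0$ and $x_0\perp\mathbf 1$, then*
$$\sum_ew_e\int_0^\infty t\,(b_e^Tx)^2\,dt=\|x\|^2.\tag{3}$$

*Proof.* Differentiating the integrand of $Q$ gives the Lyapunov equation. Its trace, together with (1), gives the second identity. By (1), the left side of (3) is $-\int_0^\infty t\,\frac d{dt}|x|^2dt$. Integrate by parts. ∎

### B. Systemic Measures of Directed Networks

**Definition 1.** A nonnegative function $\rho$ on connected balanced networks is a *Gramian measure of order $-\alpha$*, where $\alpha>0$, if:

1. $\rho(\kappa L)=\kappa^{-\alpha}\rho(L)$ for all $\kappa>0$;
2. $\rho(L_1)\le\rho(L_2)$ whenever $P(L_1)\preceq P(L_2)$ and $Q(L_1)\preceq Q(L_2)$.

For undirected networks $P=Q=L^\dagger/2$, so these are the homogeneity and monotonicity axioms of [1].

### C. Directed Abstraction Problem

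**Definition 2.** A subnetwork $L_s$ of a connected balanced network $L$ is an *$\epsilon$-abstraction* if, for all $x_0\in\mathbb R^n$,
$$\int_0^\infty|(e^{-L_st}-e^{-Lt})x_0|^2dt\le\epsilon^2x_0^TQx_0,\tag{4}$$
$$\int_0^\infty|(e^{-L_s^Tt}-e^{-L^Tt})x_0|^2dt\le\epsilon^2x_0^TPx_0.\tag{5}$$

Condition (4) alone forces $e^{-L_st}\to\frac1n\mathbf 1\mathbf 1^T$, so it implies that $L_s$ is connected and balanced. Conversely, for a balanced $L_s$ it suffices to check (4) and (5) on $\mathbf 1^\perp$. The problem is to determine how many links an $\epsilon$-abstraction needs.

## IV. Performance Measures Preserved by an Abstraction

**Proposition 1.** *Let $L_s$ be an $\epsilon$-abstraction of $L$, with $0<\epsilon<1$.*

1. *The relative $\mathcal H_2$ error of $M(sI+L)^{-1}B$ is at most $\epsilon$ for every $B$. The same holds for $W(sI+L)^{-1}$ whenever $W\mathbf 1=0$.*
2. *We have $(1-\epsilon)^2Q\preceq Q(L_s)\preceq(1+\epsilon)^2Q$, and likewise for $P$. Every Gramian measure of order $-\alpha$ satisfies*
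$$(1-\epsilon)^2\rho(L)^{1/\alpha}\le\rho(L_s)^{1/\alpha}\le(1+\epsilon)^2\rho(L)^{1/\alpha}.$$
3. *For $G(s)=M(sI+L)^{-1}$ and its counterpart $G_s$, we have $\|G_s-G\|_{\mathcal H_\infty}\le12\epsilon\|G\|_{\mathcal H_\infty}$.*

*Proof.* For the first claim, sum (4) over the columns of $B$ and (5) over the rows of $W$. The Gramian bounds follow from the triangle inequality in $L_2$. Comparing $L_s$ with $(1\pm\epsilon)^{-2}L$ in Definition 1 then bounds $\rho$.

For the last claim, let $D(t)=e^{-L_st}-e^{-Lt}$. Then $D=MDM$ and $D(2t)=e^{-Lt}D(t)+D(t)e^{-L_st}$. By Cauchy–Schwarz,
$$\int_0^\infty|y_0^TD(t)x_0|\,dt\le2\epsilon(2+\epsilon)\sqrt{y_0^TPy_0}\sqrt{x_0^TQx_0}.$$
Put $\sigma=1/\|G\|_{\mathcal H_\infty}$. The identity $G(j\omega)=(I+\sigma G(j\omega))G(\sigma+j\omega)$ and Parseval's theorem give
$$x_0^TQx_0\le4\int_0^\infty e^{-2\sigma t}|e^{-Lt}x_0|^2dt\le2|x_0|^2/\sigma,$$
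because $e^{-Lt}$ is a contraction by (1). The same bound holds for $P$, and the claim follows. ∎

Gramian measures include the Hankel singular values $\lambda_i(PQ)^{1/2}$, the uncertainty volume $\det(P+\frac1n\mathbf 1\mathbf 1^T)$, and the directed effective resistances $2(\chi_u-\chi_v)^TP(\chi_u-\chi_v)$ of Young, Scardovi and Leonard [16].

## V. Abstraction with an Optimal Number of Links

**Theorem 1.** *For every $\epsilon\in(0,1)$, every connected balanced network has an $\epsilon$-abstraction with at most $Cn\log n/\epsilon^2$ links and with the same weighted degrees.*

Subsection A shows that this bound cannot be improved. Subsections B–D prove the theorem.

### A. Intrinsic Limits on the Number of Links

**Theorem 2.** *For every $N\ge3$ there is a connected balanced network with $n=2N^2+1$ nodes that has the following properties.*

1. *Every subnetwork satisfying (4) with $0<\epsilon\le1/10$ has at least $c\min\{n\log n/\epsilon^2,\;n^{3/2}\}$ links.*
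2. *For every $\Lambda\ge1$, every connected balanced subnetwork with $\Lambda^{-1}Q\preceq Q(L_s)\preceq\Lambda Q$ has at least $c_\Lambda n\log n$ links, where $c_\Lambda>0$ depends only on $\Lambda$.*

We need one observation, which does not require balance.

**Lemma 2.** *Let a subnetwork $L_s$ of a strongly connected network satisfy (4) with $\epsilon\le1/10$. Suppose $Lx_0=\lambda x_0$, where $\lambda>0$ and $x_0\perp\mathbf 1$. Then $y=\lambda(\lambda I+L_s)^{-1}x_0$ satisfies*
$$|y-x_0/2|\le\epsilon|x_0|/2.$$
*If $x_0=\chi_v-\chi_{v'}$ for two unlinked nodes, the degree of $v$ in $L_s$ lies in $[\lambda/2,2\lambda]$.*

*Proof.* Integrate the trajectory error against $\lambda e^{-\lambda t}$, and use Cauchy–Schwarz with $x_0^TQx_0=|x_0|^2/(2\lambda)$. For the second claim, let $D$ be the new degree. Row $v$ of the equation for $y$ reads $D(y_v-\bar y)=\lambda(1-y_v)$, where $\bar y$ is an average of $y$ over the sources linked to $v$. Both $|y_v-1/2|$ and $|\bar y|$ are at most $1/10$. ∎

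*Proof of Theorem 2.* The network has $N$ paths with nodes $(j,i)$, $1\le j,i\le N$, a *pool* of $N^2$ nodes, and a node $o$. Write $(j,N+1)=o$. The links are:

- $(j,i+1)\to(j,i)$ for $1\le i\le N$, with weight $N$;
- $(j,1)\to v$ for every pool node $v$, with weight $1/N$;
- $v\to o$ for every pool node $v$, with weight $1$.

This network is balanced.

*Test states.* For $\beta\in\mathbb R^N$ with zero sum, let $x_0$ equal $\beta_j/i$ at $(j,i)$ and zero elsewhere. Under $L$, the pool and $o$ stay at zero. The state of $(j,i)$ at time $t$ is $\beta_j\,\mathbb E[(i+X_t)^{-1};\,i+X_t\le N]$, where $X_t$ is Poisson with mean $Nt$. We have $\sum_{i\ge1}(i+l)^{-2}\le2/(1+l)$ and $\int_0^\infty\Pr(X_t=l)\,dt=1/N$. Jensen's inequality therefore gives
$$x_0^TQx_0\le2H_N|\beta|^2/N,\qquad H_N=\sum_{i\le N}1/i.\tag{6}$$

*Response of a subnetwork.* Let $L_s$ be a balanced subnetwork with $m_s$ links. All links of path $j$ have a common weight $r_j$. Let $D_v$ be the new degree of pool node $v$. Assume, for some $a\ge1$, that
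$$r_j\in[N/a,aN]\ \text{ for all }j,\qquad D_v\in[1/a,a]\ \text{ for at least half of the pool}.\tag{7}$$

Let $A$ be the matrix of new weights from the nodes $(j,1)$ to the pool nodes in (7), with one column for each $j$. Its row and column sums give $\sigma_1(A)^2\le a^2N$. Cauchy–Schwarz gives $\|A\|_F^2\ge N^4/(4a^2m_s)$. If $m_s\le N^3/(16a^4)$, its third singular value thus satisfies $\sigma_3(A)^2\ge N^3/(8a^2m_s)$.

Set $y=(I+L_s)^{-1}x_0$ and restrict $\beta$ further by $y_o=0$. A space of dimension at least $N-2$ remains. Solving along each path gives $y_{(j,1)}=h_j\beta_j$, where
$$h_j=\frac1{r_j}\sum_{i\le N}\frac{(1+1/r_j)^{-i}}i\ge\frac{e^{-a}H_N}{aN}.$$
For the pool nodes in (7), $y_v=(A\operatorname{diag}(h)\beta)_v/(1+D_v)$. Choose $\beta\ne0$ with $\operatorname{diag}(h)\beta$ in the span of the top three right singular vectors of $A$. Since $y=\int_0^\infty e^{-t}e^{-L_st}x_0\,dt$, Cauchy–Schwarz and (6) give
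$$\int_0^\infty\big|(e^{-L_st}x_0)_{\rm pool}\big|^2dt\ge2|y_{\rm pool}|^2\ge c_a\frac{n\log n}{m_s}\,x_0^TQx_0.\tag{8}$$
The left side is at most the left side of (4), and also at most $x_0^TQ(L_s)x_0$. It remains to verify (7) in each case.

*First claim.* The subnetwork is balanced by (4). Apply Lemma 2 to pairs of pool nodes, with $\lambda=1$, and to pairs of nodes $(j,1)$, with $\lambda=N$. This gives (7) with $a=2$.

*Second claim.* We may assume $N\ge32\Lambda^2$ by decreasing $c_\Lambda$. Let $\nu_u$ be the weighted average of $\chi_v$ over the receivers of $u$. The diagonal of (2) reads
$$2d_u\,\chi_u^TQ(\chi_u-\nu_u)=1-1/n,\tag{9}$$
which implies $Q_{uu}\le1/d_u+\nu_u^TQ\nu_u$. Also $Q\preceq NI$, because $\sum_v(y_v-y_o)^2\le Ny^T(L+L^T)y$ for all $y$. Hence $Q_{uu}$ is at most $2/N$ at $(j,1)$, at most $3/N$ at $(j,2)$, at most $2$ at $o$, and at most $3$ in the pool. Applying (9) to $L_s$ at $(j,2)$ and at pool nodes gives
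$$r_j\ge N/(24\Lambda),\qquad D_v\ge1/(24\Lambda).$$

Now start the original network from $b_e$. If $e=(v,o)$, the difference between $v$ and any other pool node has magnitude $e^{-t}$, so $b_e^TQb_e\ge1/4$. The trace identity (2) for $L_s$ gives $\sum_vD_v\le12\Lambda N^2$. Thus at least half of the pool has $D_v\le24\Lambda$.

If $e=(u,v)$ is one of the $N-1$ links inside path $j$, comparison with another path gives $b_e^TQb_e\ge1/(4N)$ in the same way. With $Q_s=Q(L_s)$, equation (9) gives
$$b_e^TQ_sb_e\le1/r_j+(Q_s)_{vv}-(Q_s)_{uu}.$$
Summing along the path,
$$\frac{N-1}{4\Lambda N}\le\frac{N-1}{r_j}+\frac{2\Lambda}N,$$
so $r_j\le8\Lambda N$. This proves (7) with $a=24\Lambda$. ∎

### B. Local Dimension of Adjoint Flows

For the rest of this section, the network is connected and balanced. In the next lemma, $Y_v$ will be the adjoint signal at node $v$ and $Z_v$ its time derivative.

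**Lemma 3.** *Let $Y_v,Z_v$ be vectors in a real Hilbert space with $\langle Z_u,Y_v\rangle=-\langle Z_v,Y_u\rangle$ for all $u,v$. Suppose that*
$$F_u=\sum_{e=(u,v)}w_e(Y_u-Y_v)-Z_u\quad\text{satisfy}\quad\sum_u\|F_u\|^2\le1.$$
*Then there are numbers $s_e>0$ with $\sum_ew_es_e\le2\sqrt{n\log n}$ and the following property. For every set $g$ of links with a common source and every $J\ge1$, some subspace of dimension at most $C2^{J/2}\log n$ is within distance $7s_e/\sqrt J$ of $Y_v-Y_u$ for all $e=(u,v)\in g$.*

*Proof.* Add to each $Y_v$ a small component in its own new orthogonal direction. The $Y_v$ become distinct, and $\sum_u\|F_u\|^2\le2$. Projecting these components away at the end increases neither distances nor dimensions.

Let $\gamma$ be a standard Gaussian vector in the span of all $Y_v$ and $Z_v$, and let $X_v=\langle\gamma,Y_v\rangle$. As in semi-discrete transport [17], choose $\phi\in\mathbb R^n$ to minimize
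$$\mathbb E\max_v(X_v-\phi_v)+\frac1n\sum_v\phi_v.$$
This function is invariant under constant shifts, coercive on $\mathbf 1^\perp$, and differentiable. Its gradient vanishes at the minimum. So the event $\Omega_u$ that $u$ maximizes $X_v-\phi_v$ has probability $1/n$ for every $u$.

For $e=(u,v)$, define
$$\sigma_e=(X_u-\phi_u)-(X_v-\phi_v),\qquad s_e=\mathbb E[\sigma_e\mid\Omega_u].$$
The variable $\sigma_e$ is almost surely positive on $\Omega_u$. By balance, the terms containing $\phi$ cancel in the weighted sum over all links. Therefore
$$\sum_ew_es_e=\sum_u\mathbb E[\langle\gamma,F_u\rangle\mid\Omega_u]+n\sum_u\mathbb E[\langle\gamma,Z_u\rangle\mathbf 1_{\Omega_u}].\tag{10}$$

The last sum is zero. Indeed, let $\Psi(X)=\beta^{-1}\log\sum_ve^{\beta(X_v-\phi_v)}$. Gaussian integration by parts and skew-symmetry give
$$\sum_u\mathbb E[\langle\gamma,Z_u\rangle\partial_u\Psi]=\sum_{u,v}\langle Z_u,Y_v\rangle\,\mathbb E\,\partial_u\partial_v\Psi=0,$$
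and $\partial_u\Psi\to\mathbf 1_{\Omega_u}$ boundedly as $\beta\to\infty$.

Conditioned on an event of probability $1/n$, a standard normal variable has mean at most $\sqrt{2\log n}$. This follows from Jensen's inequality for its exponential moments. Hence (10) is at most $\sqrt{2\log n}\sum_u\|F_u\|\le2\sqrt{n\log n}$.

Fix $g$ with source $u$, and put $t=\max\{1,\sqrt J/7\}$. Select links $e_1,\dots,e_r\in g$ greedily, as long as some $Y_v-Y_u$ is farther than $s_e/t$ from the span of the vectors already selected. The final span gives the required distances. It remains to bound $r$.

Let $V_i=\sigma_{e_i}/s_{e_i}$. On $\Omega_u$ these variables are nonnegative and have conditional mean one. By Markov's inequality,
$$\Pr\Big(V_i\ge0\text{ for all }i,\ \sum_iV_i\le2r\Big)\ge\frac1{2n}.\tag{11}$$
Given its predecessors, $V_i$ is Gaussian with standard deviation at least $1/t$. Put $\lambda=\frac13\Pr(\mathcal N(0,1)>4t)$. Every such Gaussian variable $V$ satisfies
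$$\mathbb E[e^{-\lambda V}\mathbf 1_{V\ge0}]\le e^{-3\lambda}.$$
To check this, we may take the standard deviation to be $1/t$, since the general case is a mixture of these. If the mean is at most $4$, the expectation is at most $\Pr(V\ge0)\le1-3\lambda$. Otherwise it is at most $e^{-4\lambda+\lambda^2/2}$.

By successive conditioning, the left side of (11) is at most $e^{2\lambda r}e^{-3\lambda r}$. Thus
$$r\le\frac{\log(2n)}\lambda\le Ce^{16t^2}\log n\le C2^{J/2}\log n,$$
where we used $16/49<\frac12\log2$. ∎

From now on, assume $m\ge C_0n\log n$ for a large absolute constant $C_0$, and put
$$\theta=\frac{n\log n}m.$$

*Groups.* Let $J_v$ be the least positive integer such that $K_v:=2^{J_v}m/n$ is at least the number of links incident to $v$. Then $\sum_v2^{J_v}\le6n$ and $\sum_vK_v\le6m$.

Partition the links $(u,v)$ into groups according to the source $u$ and the value of $\min\{K_u,K_v\}$. For a group $g$, call this value $\kappa_g$, and write $K_g=K_u$ and $J_g=J_u$. Node $u$ is the source of at most $J_u$ groups. So there are at most $3n$ groups, and
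$$\sum_g\kappa_g\le12m,\qquad\sum_g\frac{K_g}{J_g}\le6m,\qquad\sum_g2^{J_g/2}\le12n.\tag{12}$$

Let $R_g$ consist of the $\lceil|g|/10\rceil$ heaviest links of $g$. Let $w_g$ be the smallest weight in $R_g$, and let $R=\bigcup_gR_g$. The links of $R$ will keep their weights and will be used to control the lighter ones. Heavy links play a similar role in [6].

*Flows.* For $f\in\mathcal F=L_2(\mathbb R;\mathbf 1^\perp)$, define
$$p(t)=\int_0^\infty e^{-L^Ts}f(t+s)\,ds,\qquad q_e(t)=w_eb_e^Tp(t).$$
Then $p,\dot p\in L_2$ and $-\dot p+L^Tp=f$. A subscript $g$ on a vector in $\mathbb R^{\mathcal E}$ denotes its restriction to $g$.

**Lemma 4.** *There are subspaces $S_g\subset\mathbb R^{g\setminus R_g}$, with orthogonal projections $\Pi_g$, such that $S=\bigoplus_gS_g$ has codimension at most $m/5$ in $\mathbb R^{\mathcal E}$ and*
$$\sum_gJ_g\|\Pi_gq_g\|^2\le C\theta\|f\|^2\qquad\text{for all }f\in\mathcal F.\tag{13}$$

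*Proof.* Let $\Sigma(f)$ be the Gram matrix of the signals $\sqrt{J_g}\,q_e$, where $g$ is the group of $e$. Let $\mathcal C$ be the convex hull of $\{\Sigma(f):\|f\|\le1\}$; it is bounded. Let $\mathcal T$ be the set of matrices $T$, block diagonal with respect to the groups, with $0\preceq T\preceq I$ and $\operatorname{Tr}(I-T)\le m/50$.

Each $\Sigma\in\mathcal C$ is a finite sum $\sum_i\Sigma(f^i)$ with $\sum_i\|f^i\|^2\le1$. Apply Lemma 3 to $Y_v=(p_v^i)_i$ and $Z_v=\dot Y_v$. Skew-symmetry holds by integration by parts. For each group, take the subspace provided for $J=J_g$.

Call a link bad if $w_es_e>200\sqrt{n\log n}/m$. At most $m/100$ links are bad, and the others satisfy $\sum(w_es_e)^2\le400\theta$. Let $T_g$ project onto those $\delta\in\mathbb R^g$ that vanish on bad links and make $\sum_{e\in g}\delta_ew_e(Y_v-Y_u)$ orthogonal to the subspace of $g$.

By (12), the total codimension is at most $m/100+Cn\log n\le m/50$, so $T\in\mathcal T$. Only the components orthogonal to the subspaces contribute to $\operatorname{Tr}(T\Sigma)$. Hence $\operatorname{Tr}(T\Sigma)\le49\cdot400\,\theta$.

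By the minimax theorem on $\mathcal T\times\overline{\mathcal C}$, a single $T\in\mathcal T$ satisfies this bound for all $\Sigma\in\mathcal C$. Let $S_g$ be the span of the eigenvectors of $T_g$ with eigenvalues at least $1/2$, intersected with $\mathbb R^{g\setminus R_g}$. Then $\Pi_g\preceq2T_g$, which gives (13). The codimension is at most $m/25+m/10+3n\le m/5$. ∎

### C. Random Reweighting

A matrix concentration inequality would cost a second logarithm here. We avoid it by discarding a few groups. The next lemma is a block version of the classical method of column selection by factorization; see [18].

**Lemma 5.** *Let $A_g$ be finitely many independent Gaussian Hilbert–Schmidt operators defined on a common separable real Hilbert space. Let $\mu_g>0$ sum to one. Suppose that*
$$\sum_g\sqrt{\mu_g}\,\mathbb E\|A_gh\|\le a\|h\|\ \text{ for all }h,\qquad\sum_g\mu_g\,\mathbb E\|A_g\|_{\rm HS}^2\le a^2.$$
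*With probability at least $3/4$, there is a set $U$ with $\sum_{g\notin U}\mu_g\le1/10$ such that $\sum_{g\in U}\|A_gh\|^2\le Ca^2\|h\|^2$ for all $h$.*

*Proof.* Put $\Lambda=\sup_{\|h\|\le1}\sum_g\sqrt{\mu_g}\|A_gh\|$. Symmetrization with independent standard normal variables $\gamma_g$ gives
$$\mathbb E\Lambda\le a+\sqrt{2\pi}\;\mathbb E\sup_{\|h\|\le1}\sum_g\gamma_g\sqrt{\mu_g}\|A_gh\|.$$
Condition on the operators, and let $\Gamma_g$ be independent centered Gaussian vectors with covariances $A_g^*A_g$. The increments of the last process have no larger variance than those of $\langle\sum_g\sqrt{\mu_g}\Gamma_g,h\rangle$. By Sudakov–Fernique, its expected supremum is at most $(\sum_g\mu_g\|A_g\|_{\rm HS}^2)^{1/2}$. Hence $\mathbb E\Lambda\le4a$, and $\Lambda\le16a$ with probability at least $3/4$.

Fix such an outcome. Any $y$ in the convex hull of $\{(\|A_gh\|^2)_g:\|h\|\le1\}$ has the form $y_g=\mathbb E\|A_gh\|^2$, where $h$ is a centered Gaussian vector with $\mathbb E\|h\|^2\le1$. The Gaussian fourth-moment bound gives $\mathbb E\|A_gh\|\ge\sqrt{y_g/3}$. Thus $\sum_g\sqrt{\mu_gy_g}\le2\Lambda$.

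Set $c_g=1$ if $\sqrt{y_g}\le40\Lambda\sqrt{\mu_g}$, and $c_g=0$ otherwise. Then
$$\sum_g\mu_g(1-c_g)\le\frac1{20},\qquad\sum_gc_gy_g\le80\Lambda^2.$$
By minimax, one vector $(c_g)$ with entries in $[0,1]$ satisfies both inequalities for all $y$. Take $U=\{g:c_g\ge1/2\}$. ∎

For $\delta\in\mathbb R^{\mathcal E}$ and a signal $x$ on $[0,\infty)$, define
$$\mathcal B_\delta(f,x)=\sum_{e=(u,v)}\delta_e\int_0^\infty q_e\,x_u\,dt,\qquad\|x\|_R^2=\|x\|^2+\sum_{e\in R}w_e\int_0^\infty t\,(b_e^Tx)^2dt.$$
Subsection D shows that $\mathcal B_\delta$ represents the trajectory error. Write $\Pi=\bigoplus_g\Pi_g$, and let $\delta^U$ be $\delta$ with all groups outside $U$ set to zero.

**Lemma 6.** *Let $\delta=\Pi\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^{\mathcal E}$. With probability at least $3/4$, there is a set $U$ of groups, covering at least $9m/10$ links, such that*
$$|\mathcal B_{\delta^U}(f,x)|\le C\sqrt\theta\,\|f\|\,\|x\|_R\qquad\text{for all }f,x.\tag{14}$$

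*Proof.* We split each source signal into two parts and bound their contributions by different arguments.

*Splitting.* Let $g$ have source $u$. If $\kappa_g=K_u$, set $\bar x_g=x_u$. Otherwise every receiver in $g$ has $K_v=\kappa_g$, and we let $\bar x_g$ be the average of $x_v$ over the links $(u,v)\in R_g$. Put
$$z_g=x_u-\bar x_g,\qquad\tau_g=\frac1{\kappa_gw_g},\qquad t_g=\frac1{K_gw_g},\qquad\eta_g=\bar x_g+z_g\mathbf 1_{t>\tau_g}.$$
Then $x_u=z_g\mathbf 1_{t\le\tau_g}+\eta_g$. We claim that
$$\sum_g|g|\left(w_g\int_0^\infty(t+t_g)z_g^2\,dt+\frac{\|\eta_g\|^2}{\kappa_g}\right)\le C\|x\|_R^2.\tag{15}$$
Node $v$ meets at most $K_v$ links, and $|g|\le10|R_g|$. So Jensen's inequality gives
$$\sum_g\frac{|g|}{\kappa_g}\|\bar x_g\|^2\le11\|x\|^2,\qquad\sum_g|g|w_g\int_0^\infty tz_g^2\,dt\le10\|x\|_R^2.$$
In addition,
$$\frac{\|z_g\mathbf 1_{t>\tau_g}\|^2}{\kappa_g}\le w_g\int_0^\infty tz_g^2\,dt,\qquad w_gt_g\|z_g\|^2\le\frac{2\|x_u\|^2}{K_u}+\frac{2\|\bar x_g\|^2}{\kappa_g}.$$
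The groups with source $u$ contain at most $K_u$ links in total, so (15) follows.

Put $\psi_g=\delta_g^Tq_g$ and $\mu_g=|g|/m$.

*The early part.* Define $A_g':\mathcal F\to L_2[0,\tau_g]$ by
$$(A_g'f)(t)=\frac{\psi_g(t)}{\sqrt{|g|w_g(t+t_g)}}.$$
Then $\mathbb E\|A_g'f\|^2\le(K_g/|g|)\|\Pi_gq_g\|^2$. By Cauchy–Schwarz, (12) and (13),
$$\sum_g\sqrt{\mu_g}\,\mathbb E\|A_g'f\|\le\Big(\sum_g\frac{K_g}{mJ_g}\Big)^{1/2}\Big(\sum_gJ_g\|\Pi_gq_g\|^2\Big)^{1/2}\le C\sqrt\theta\|f\|.$$

For fixed $t$, the functional $f\mapsto\psi_g(t)$ has squared norm $\beta_g^TQ\beta_g$, where $\beta_g=\sum_{e\in g}\delta_ew_eb_e$. The vector $\delta_g$ has covariance at most $I$ and is supported on links of weight at most $w_g$. Hence
$$\mathbb E\,\beta_g^TQ\beta_g\le w_g\sum_{e\in g}w_e\,b_e^TQb_e.$$
Also $\int_0^{\tau_g}(t+t_g)^{-1}dt=\log(1+K_g/\kappa_g)\le C\log n$. The trace identity (2) now gives
$$\sum_g\mu_g\,\mathbb E\|A_g'\|_{\rm HS}^2\le\frac{C\log n}m\sum_ew_e\,b_e^TQb_e\le C\theta.$$

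*The remaining part.* For each value $\kappa$, let $\mathcal V_\kappa$ be the space of vectors
$$\big(\Pi_g(w_eb_e^Ty)_{e\in g}\big)_{g:\,\kappa_g=\kappa},\qquad y\in\mathbb R^n.$$
Only coordinates $y_v$ with $K_v\ge\kappa$ occur. The values of $\kappa$ form a geometric sequence, so
$$\sum_\kappa\kappa\dim\mathcal V_\kappa\le2\sum_vK_v\le12m.$$
On $\mathcal V=\bigoplus_\kappa\mathcal V_\kappa$, define $A_g''r=\sqrt{\kappa_g/|g|}\;\delta_g^Tr_g$. By (12),
$$\sum_g\sqrt{\mu_g}\,\mathbb E|A_g''r|\le\sum_g\sqrt{\kappa_g/m}\,|r_g|\le\sqrt{12}\,|r|.$$
Summing over an orthonormal basis of each $\mathcal V_\kappa$ gives
$$\sum_g\mu_g\,\mathbb E\|A_g''\|_{\rm HS}^2\le\frac1m\sum_\kappa\kappa\dim\mathcal V_\kappa\le12.$$

*Conclusion.* The vectors $\delta_g$ are independent. Apply Lemma 5 to the operators $(f,r)\mapsto(A_g'f,\sqrt\theta A_g''r)$ on $\mathcal F\oplus\mathcal V$, with $a=C\sqrt\theta$. The resulting set $U$ satisfies
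$$\sum_{g\in U}\|A_g'f\|^2\le C\theta\|f\|^2,\qquad\sum_{g\in U}|A_g''r|^2\le C|r|^2.$$
In the second inequality take $r=\Pi q(t)\in\mathcal V$, for which $\delta_g^Tr_g=\psi_g(t)$. Integrate and use (13). Together with the first inequality, this gives
$$\sum_{g\in U}\frac1{|g|}\left(\int_0^{\tau_g}\frac{\psi_g^2}{w_g(t+t_g)}\,dt+\kappa_g\|\psi_g\|^2\right)\le C\theta\|f\|^2.\tag{16}$$
Finally,
$$\mathcal B_{\delta^U}(f,x)=\sum_{g\in U}\int_0^\infty\psi_g\,(z_g\mathbf 1_{t\le\tau_g}+\eta_g)\,dt.$$
Cauchy–Schwarz with (15) and (16) proves (14). ∎

### D. Existence of Abstractions

**Proposition 2.** *A connected balanced network with $m\ge C_0n\log n$ links has a $C\sqrt\theta$-abstraction with at most $9m/10$ links and with the same weighted degrees.*

*Proof.* Apply Lemmas 4 and 6 to the network and to its reversal, using the same $\zeta$. Mark the objects of the reversal with a tilde. With probability at least $1/2$, both conclusions of Lemma 6 hold.

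There are at most $2^{6n}$ pairs $(U,\tilde U)$. So there is a fixed pair, each member covering at least $9m/10$ links, for which the set $\mathcal K$ of all $\zeta$ satisfying both versions of (14) has Gaussian measure at least $2^{-6n-1}\ge e^{-m}$. This set is closed, symmetric and convex.

Let $H$ be the space of vectors $\delta\in S\cap\tilde S$ such that:

- $\delta=\delta^U=\delta^{\tilde U}$;
- $\delta$ vanishes on a fixed spanning tree, with directions ignored;
- at each node, $\sum\delta_ew_e=0$ over the incoming links and over the outgoing links.

Its codimension is at most $2m/5+2m/10+3n\le7m/10$. The partial coloring theorem gives $\delta\in(C\mathcal K)\cap H\cap[-1,1]^m$ with at least $m/5$ coordinates equal to $\pm1$. After changing its sign if necessary, at least $m/10$ of them equal $-1$.

Let $L'$ have weights $w_e(1+\delta_e)$. It is connected and balanced, has the original degrees, and has at most $9m/10$ links. The constraints at the nodes give
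$$p^T(L-L')x=\sum_{e=(u,v)}\delta_ew_e\,p_vx_u=\sum_{e=(u,v)}\delta_ew_e(p_v-p_u)x_u.$$

Let $x$ and $x'$ be the free responses of $L$ and $L'$ from $x_0\perp\mathbf 1$. By variation of constants,
$$\int_0^\infty f^T(x'-x)\,dt=\int_0^\infty p^T(L-L')x'\,dt=\mathcal B_\delta(f,x').$$
The weights on $R$ are unchanged, so (3) applied to $L'$ gives $\|x'\|_R^2\le2\|x'\|^2$. Since $(\Pi\delta)^U=\delta$, inequality (14) applies. Taking the supremum over unit $f$ yields
$$\|x'-x\|\le C\sqrt\theta\,\|x'\|.$$
For $C_0$ large the coefficient is at most $1/2$, and so $\|x'-x\|\le2C\sqrt\theta\|x\|$. This is (4). The same argument for the reversal gives (5). ∎

*Proof of Theorem 1.* Apply Proposition 2 repeatedly while the current number $m_k$ of links exceeds $C_1n\log n/\epsilon^2$, where $C_1\ge C_0$. Step $k$ has relative error $\epsilon_k=C\sqrt{n\log n/m_k}$. Since $m_{k+1}\le0.9m_k$, a large enough $C_1$ ensures $\sum_k\epsilon_k\le\epsilon/2$. By the triangle inequality, the total relative error in each of (4) and (5) is at most
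$$\prod_k(1+\epsilon_k)-1\le e^{\epsilon/2}-1\le\epsilon.\qquad∎$$

## VI. Unbalanced Networks

Condition (4) makes sense for every strongly connected network. Without balance it can force polynomially more links, even for the equal-neighbor rule on an undirected graph.

**Theorem 3.** *Consider the complete bipartite graph with sides of sizes $k\ge2$ and $k^2$. Let every node give equal weights, of total one, to its neighbors. Every subnetwork satisfying (4) with $\epsilon\le1/10$ has at least $5k^3/12=\Omega(n^{3/2})$ links.*

*Proof.* Every zero-sum vector supported on one side is an eigenvector of $L$ with eigenvalue one. By Lemma 2, every new degree $D_v$ is at least $1/2$. Let $A$ be the $k^2\times k$ matrix of new weights into the large side, normalized so that its rows $a_v$ sum to one.

Take a zero-sum $x_0$ on the small side. Put $y=(I+L_s)^{-1}x_0$, and let $y'$ be its restriction to that side. On the large side, $(Ay')_v=(1+1/D_v)y_v$. Lemma 2 gives
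$$|Ay'|\le\tfrac32\epsilon|x_0|,\qquad|y'-x_0/2|\le\tfrac12\epsilon|x_0|.$$
The vectors $y'$ therefore fill a hyperplane on which $A$ has norm at most $1/3$. The unit normal of this hyperplane has a component of length at most $1/10$ orthogonal to $\mathbf 1$.

Suppose $a_v$ has at most $k/2$ nonzero entries. Then $|a_v|^2\ge2/k$, and its normal component has length at most $(1/\sqrt2+1/10)|a_v|$. Its projection on the hyperplane thus has squared length at least $2/(3k)$. These squared lengths sum to at most $k/9$, so there are at most $k^2/6$ such rows. Each remaining row contributes more than $k/2$ links. ∎

## VII. Shortcomings of Eulerian Spectral Approximation

Theorem 2 shows that linear-size Eulerian sparsifiers cannot always preserve the Gramians. The following example shows that the loss can be polynomial.

Take nodes $u_1,u_2$ and two directed paths with $N$ nodes each and unit weights. Link both $u_i$ to the first node of each path. Link the last node of each path to both $u_i$. Give these eight links weight $1/2$. The network is balanced, and $x_0=\chi_{u_1}-\chi_{u_2}$ satisfies $x_0^TQx_0=1$.

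Now change the weight from $u_i$ to path $j$ to $(1+\epsilon)/2$ if $i=j$, and to $(1-\epsilon)/2$ otherwise. This preserves all degrees and changes only one $2\times2$ complete bipartite block. The result $L_s$ is an $O(\epsilon)$-approximation in both the Eulerian sense [4] and the singular-value sense [7].

Starting from $x_0$, the $i$th nodes of the two paths now have states $\pm\epsilon t^ie^{-t}/i!$. Hence
$$x_0^TQ(L_s)x_0=1+\epsilon^2\sum_{i=1}^N\binom{2i}i4^{-i}\ge c\,\epsilon^2\sqrt n.$$
Used as a black box, either notion therefore needs accuracy $O(n^{-1/4})$ to guarantee even a constant factor. At that accuracy its worst-case size is of order at least $n^{3/2}$.

## VIII. Discussion

For connected balanced networks and $n^{-1/5}\le\epsilon\le1/10$, the worst-case number of links in an $\epsilon$-abstraction is of order $n\log n/\epsilon^2$. The logarithm in the lower bound has a dynamical explanation. A directed path can deliver contributions from $\log n$ time scales to the same links. Their amplitudes add, while in the original response only their energies add.

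Two questions remain open. Our proof uses minimax arguments and partial coloring, and it does not give a nearly linear time algorithm like the one available for undirected networks. For unbalanced networks, Theorem 3 excludes nearly linear size, but we do not know whether its exponent $3/2$ is sharp.
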